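# Gaussian Information Bounds for Wide Invertible Networks: The Fraction 2/(ℓ+1) at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information between the Gaussian input of a noisy random network and a hidden layer is at least that of a Gaussian pair with the same covariance. This bound can be raised by first applying to the hidden layer an arbitrary function, which may depend on the weights. We determine the best value obtainable in this way as the width tends to infinity and then the noise level $\sigma$ tends to zero. We assume square Gaussian weight matrices, a fixed depth $\ell\ge2$, and a smooth, increasing, non-affine activation with bounded derivatives whose slope decays at most exponentially, such as tanh. The optimal bound has a closed form up to a vanishing error per neuron, and it captures exactly the fraction $2/(\ell+1)$ of the mutual information. In the same limit, the least mean square error in recovering the input is an explicit constant times $\sigma^{2/(\ell+1)}$, and message passing attains it.

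## I. Introduction

A randomly initialised deep neural network (DNN) with noise in each layer is a channel from its input to its hidden layers. We consider
$$
x_0=X,\qquad h_k=W_kx_{k-1}+b_k+\sigma\xi_k,\qquad x_k=\phi(h_k),\qquad 1\le k\le\ell. \tag{1}
$$
Here $X\sim\mathcal N(0,\sigma_x^2I_n)$, $b_k\sim\mathcal N(0,\sigma_b^2I_n)$, $\xi_k\sim\mathcal N(0,I_n)$, and $W_k\in\mathbb R^{n\times n}$ has $\mathcal N(0,\sigma_w^2/n)$ entries, all independent. The observer knows the weights and biases, denoted $\mathcal W$, but not the noise. As $n\to\infty$, a coordinate of $h_k$ becomes Gaussian with the mean field variance [2], [3]
$$
q_1=\sigma_w^2\sigma_x^2+\sigma_b^2+\sigma^2,\qquad q_{k+1}=\sigma_w^2\,\mathbb E\phi(\sqrt{q_k}z)^2+\sigma_b^2+\sigma^2,
$$
where $z\sim\mathcal N(0,1)$.

Tanner and Ughi [1] studied the mutual information (MI) $I_\ell=I(X;h_\ell\mid\mathcal W)$. Write $\mathrm{GMI}(X,Y)$ for the MI of a Gaussian pair having the covariance of $(X,Y)$ given $\mathcal W$. They proved that $I_\ell\ge\mathbb E\,\mathrm{GMI}(X,h_\ell)$ and gave a mean field approximation of this bound. For deep tanh networks they observed a maximum near the point $(\sigma_w,\sigma_b)=(1,0)$ of the edge of chaos (EoC).

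Their argument applies to any square integrable feature vector $g(h_\ell,\mathcal W)$, of any dimension. The most it can give after processing the hidden layer is therefore
$$
\mathcal G_\ell=\mathbb E_{\mathcal W}\sup_g\mathrm{GMI}\big(X,g(h_\ell,\mathcal W)\big)\le I_\ell. \tag{2}
$$
Equality holds for affine $\phi$. One might expect near equality at small noise for any invertible $\phi$, since $g$ can try to undo the network. We show that this fails in wide networks.

Throughout, $\ell\ge2$, $\sigma_x,\sigma_w>0$ and $\sigma_b\ge0$ are fixed, and we make the following assumption.

**(A)** $\phi$ is smooth and not affine, each derivative of order at least one is bounded, and $\phi'(t)\ge e^{-C(1+|t|)}$ for some $C$.

This covers tanh, arctan, the logistic function and softplus. Define
$$
\kappa_k=\mathbb E\,\phi'(\sqrt{q_k}z)^{-2},\qquad 
\varepsilon=\Big(\frac{\sigma^2\kappa_1\cdots\kappa_{\ell-1}}{\sigma_x^2\sigma_w^{2\ell}}\Big)^{\frac1{\ell+1}},\qquad 
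\nu(b)=\mathrm{Var}_z\frac1{\phi'(b+\sigma_w\sigma_xz)}. \tag{3}
$$
Our main result is that, as $n\to\infty$ and then $\sigma\to0$,
$$
\frac{\mathcal G_\ell}{n}=\log\frac1\varepsilon+\frac12\,\mathbb E_{b\sim\mathcal N(0,\sigma_b^2)}\log\frac{\kappa_1}{e\,\nu(b)}+o(1),
\qquad 
\frac{\mathcal G_\ell}{I_\ell}\longrightarrow\frac2{\ell+1}. \tag{4}
$$
Thus (4) is both a rigorous lower bound on the MI and a ceiling on every improvement of the form (2). The fraction does not depend on $(\sigma_w,\sigma_b,\phi)$.

Informally, the uncertainty left after observing $h_\ell$ lies in a few directions, so it costs little information. These directions vary with the input through the factor $1/\phi'(h_1)$. A covariance averages over inputs and spreads the error over nearly all $n$ directions.

Section II reduces (2) to the determinant of an error covariance. Section III computes the trace of that covariance and then its determinant. Section IV compares the result with the MI and with the EoC.

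## II. Optimal Gaussian Lower Bound on the MI

The analysis of [1] was continued in [4], which relates the maximum of a Gaussian bound to dynamical isometry. Lower bounds built from a Gaussian decoder appear in [5], and [6] optimises Gaussian bounds over nonlinear transformations of general random variables.

For the MI itself, a replica formula was derived in [7], [8]. It was proved for two layers in [8], and for any depth under boundedness assumptions in [9]. Message passing decoders and their mean square errors were analysed in [7], [10]. This theory concerns entropies and traces of error covariances, and Proposition 4 below could be predicted by expanding its fixed point equations. It does not give the determinant needed in (4). For linear networks, the exponent in Proposition 4 follows from the spectrum of products of Gaussian matrices [11]. Worst-case recovery in ReLU networks is treated in [12], in a kernel regime where the error is linear in the noise.

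We begin with a standard observation. Let $\Lambda=\mathbb E[\mathrm{Cov}(X\mid h_\ell,\mathcal W)\mid\mathcal W]$.

**Proposition 1.** *The supremum in (2) equals $-\frac12\log\det(\Lambda/\sigma_x^2)$. Moreover,*
$$
(\sigma_x^{-2}+\sigma^{-2}\|W_1\|^2)^{-1}I\preceq\Lambda\preceq\sigma_x^2I. \tag{5}
$$

*Proof.* By the Schur complement formula, $\mathrm{GMI}(X,g)=-\frac12\log\det(\Lambda_g/\sigma_x^2)$, where $\Lambda_g$ is the error covariance of the best affine estimator of $X$ from $g$. Orthogonality gives $\Lambda_g\succeq\Lambda$, with equality for $g=\mathbb E[X\mid h_\ell,\mathcal W]$. The two sides of (5) follow by comparison with observing $h_1$ and with observing nothing. ∎

### A. Conventions

The constants $c,C>0$ depend only on $\ell,\sigma_x,\sigma_w,\sigma_b,\phi$ and may change between lines. The noise $\sigma$ is small, and $n$ is large depending on $\sigma$. We write $a_n\simeq a+O(\delta)$ for $\limsup_n|a_n-a|\le C\delta$. Put $R=(\log1/\sigma)^{2/3}$, and write $\tilde O(a)$ for a quantity bounded by $e^{CR}a=\sigma^{-o(1)}a$. Differential entropy is denoted by $H$ and the entrywise product by $\circ$.

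We use three classical facts about $W_k$:

- Its norm has bounded moments and is at most $3\sigma_w$ with probability tending to one.
- The singular values of $W_k/\sigma_w$ have limiting density $\sqrt{4-x^2}/\pi$ on $[0,2]$.
- $n^{-1}\log|\det W_k|\to\log\sigma_w-\frac12$ in $L^1$.

Define
$$
u_0=\varepsilon\sigma_x^2,\qquad u_k=\varepsilon\sigma_w^2u_{k-1}/\kappa_k\quad(1\le k<\ell). \tag{6}
$$
Then $u_k\asymp\varepsilon^{k+1}$ and $\sigma^2=\varepsilon\sigma_w^2u_{\ell-1}$.

### B. An Approximate Inverse of the Activation

Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$, with derivative bounds independent of $R$. Define $\psi$ by $\psi(\phi(0))=0$, by $\psi'=1$ outside the range of $\phi$, and by
$$
\psi'(\phi(t))=d(t):=\chi(t)/\phi'(t)+1-\chi(t).
$$
Then $\psi$ is a smooth bijection of $\mathbb R$ with $\psi(\phi(t))=t$ for $|t|\le R$. Also $\psi'\ge c$, and $\psi',\psi'',\psi''',d'$ are uniformly $\tilde O(1)$.

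Let $h\sim\mathcal N(0,q_k)$ and $y=\phi(h)+\sqrt wZ$, where $Z$ is an independent standard normal and $\sigma^3\le w\le1$. Put $j_k=\mathbb E\log\phi'(h)$. The probability that $|h|>R$ is smaller than every power of $\sigma$. Taylor expansion therefore gives, for each fixed $p$,
$$
\begin{gathered}
\psi(y)=h+\sqrt w\,d(h)Z+\rho,\qquad\|\rho\|_{L^p}=\tilde O(w),\qquad\mathbb E\,d(h)^2=\kappa_k+\tilde O(w),\\
\mathbb E\,\psi'(y)\phi'(h)=1+\tilde O(w),\qquad-\mathbb E\log\psi'(y)=j_k+\tilde O(w).
\end{gathered}\tag{7}
$$

## III. An Analytic Form of the Optimal Bound

### A. A Mean Field Decoder

Our decoder is the multi-layer message passing scheme of [7] with simpler scalar estimators. We analyse it with the following form of Yang's master theorem [13, Thm. 2.10].

A *program* starts from vectors with i.i.d. Gaussian coordinates. It applies a fixed finite sequence of smooth Lipschitz coordinatewise maps and multiplications by matrices $U\in\{W_k,W_k^\top\}$. Each vector $v$ is assigned a scalar random variable $[v]$, its *limit*. Coordinatewise maps act on limits, and
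$$
[Uv]=\Gamma_{U,v}+\sigma_w^2\sum_{v'}[v']\;\mathbb E\frac{\partial[v]}{\partial\Gamma_{U^\top,v'}}, \tag{8}
$$
where $v'$ runs over the vectors previously multiplied by $U^\top$. The variables $\Gamma_{U,\cdot}$ are centred and jointly Gaussian, with $\mathbb E\,\Gamma_{U,v}\Gamma_{U,v'}=\sigma_w^2\,\mathbb E([v][v'])$. The families for different $U$ are independent of each other and of the initial variables, with $W_k$ and $W_k^\top$ counted as different.

The theorem states that coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations of the limits. Our maps are Lipschitz, so each $|v|/\sqrt n$ has bounded moments. For test functions of at most quadratic growth, convergence therefore also holds in every $L^p$.

#### 1) A perturbed problem

The converse will need two extra parameters. Fix $0\le m<\ell$, $\beta\in[0,1]$ and $\tau\in[\sqrt\varepsilon,1]$. Give the last layer noise variance $t=\tau\sigma^2$. Also reveal
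$$
Y=\sqrt s\,x_m+Z',\qquad s=\beta\varepsilon/u_m,
$$
where $Z'$ is an independent standard Gaussian vector. For $w=(w_0,\dots,w_{\ell-1})$ with positive entries, set
$$
e_0=\frac{w_0}{\sigma_x^2},\qquad e_k=\frac{\kappa_kw_k}{\sigma_w^2w_{k-1}}\ \ (1\le k<\ell),\qquad e_\ell=\frac t{\sigma_w^2w_{\ell-1}},
$$
$$
\Phi(s,t)=\min_w\Big\{\sum_{k=0}^\ell e_k(w)+sw_m\Big\}.
$$
The objective is strictly convex and coercive in $\log w$, and $\prod_ke_k=\tau\varepsilon^{\ell+1}$. Its minimiser $w^*$ satisfies
$$
e^*_{k+1}=e^*_k+sw_m^*\mathbf 1_{k=m}. \tag{9}
$$
Hence there is an $A>0$ such that $e_k^*=\varepsilon A$ for $k\le m$ and $e^*_k=\varepsilon(A+\beta A^{m+1})$ for $k>m$. The product constraint and the envelope theorem give
$$
\frac{\tau^{1/(\ell+1)}}{1+\beta}\le A\le\tau^{1/(\ell+1)},\qquad w_m^*=A^{m+1}u_m,\qquad\partial_t\Phi=\frac1{\sigma_w^2w^*_{\ell-1}}. \tag{10}
$$
For the original network, $\beta=0$ and $\tau=1$. Then $w^*=u$ and $\Phi(0,\sigma^2)=(\ell+1)\varepsilon$.

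#### 2) Messages

A *decoder vector* is one computed by a program from $h_\ell$, $Y$, $\mathcal W$ and fresh Gaussian noise. We use three kinds.

- An *estimate* of $x_k$ with error $v$ is a decoder vector $\hat x$ with $\mathbb E([\hat x]-[x_k])^2\le v$.
- A *forward message* at layer $k$ with variance $V$ is a decoder vector $\omega$ with $\mathbb E([h_k]-[\omega])^2\le V$. Its limit must be a linear combination of $[b_k]$ and of variables $\Gamma_{W_k,v}$ with $v$ a decoder vector.
- A *backward message* at layer $k$ with variance $w$ is a decoder vector $y$ with $[y]=[x_k]+\sqrt wZ$. Here $Z$ is standard normal and is a linear combination of the $\Gamma_{W_{k+1}^\top,\cdot}$ and fresh noise.

In the last case, $Z$ is independent of $[x_k]$, $[h_k]$ and the forward messages. Adding fresh noise raises $w$ to any larger value.

**Proposition 2.** *Uniformly in $m,\beta,\tau$, there is a backward message with variance $(1+\sigma^c)w_k^*$ at every layer $k<\ell$. There is also a forward message at layer $\ell$ with variance $(1+\sigma^c)\sigma_w^2w^*_{\ell-1}$. The number of matrix-vector products used does not depend on $n$.*

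*Proof.* We first derive four update rules, omitting the brackets on limits.

**(R1)** *An estimate of $x_{k-1}$ with error $v$ gives a forward message at layer $k$ with variance $\sigma_w^2v+\sigma^2$. If $k=\ell$, replace $\sigma^2$ by $t$.*

Form $W_k\hat x+b_k$ and subtract the sum in (8). This is possible because its coefficients are deterministic and only decoder vectors are ever multiplied by $W_k^\top$. The covariance rule for $\Gamma$ gives the variance.

**(R2)** *Forward and backward messages at layer $1\le k<\ell$, with variances $V\le C$ and $\sigma^3\le w\le\sigma^c$, give a backward message at layer $k-1$ with variance*
$$
\sigma_w^{-2}\big[V+\kappa_kw\big(1+\tilde O(\sqrt V+\sqrt w)\big)\big].
$$
*At $k=\ell$, a forward message alone gives variance $V/\sigma_w^2$.*

Take $g=\psi(y)-\omega$, or $g=h_\ell-\omega$ if $k=\ell$. In (8) for $W_k^\top g$, the only vector in the sum unknown to the decoder is $x_{k-1}$. Its coefficient is $\sigma_w^2\,\mathbb E\partial_hg$. Subtract the other terms and divide by this coefficient. The resulting variance is $\mathbb Eg^2/(\sigma_w\mathbb E\partial_hg)^2$. For $k<\ell$, (7) gives
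$$
\mathbb E\partial_hg=1+\tilde O(w),\qquad\mathbb Eg^2\le V+\kappa_kw+\tilde O(w\sqrt V+w^{3/2}).
$$

**(R3)** *Forward and backward messages at layer $1\le k<\ell$, with variances $\sigma^3\le w\le V\le1$, give an estimate of $x_k$ with error*
$$
w-\frac{\kappa_kw^2}V\Big(1-\tilde O\big(\sqrt V+\sqrt{w/V}\big)\Big).
$$

Rescale $\omega$ so that the Gaussian variable $h-\omega$ is independent of $\omega$. This can only reduce its variance. Use the Lipschitz estimator $\hat x=y-wT/V$, where $T=\psi'(y)\tanh(\psi(y)-\omega)$. Integration by parts in $Z$ gives
$$
\mathbb E(\hat x-x_k)^2=w-\frac{2w^2}V\,\mathbb E\partial_yT+\frac{w^2}{V^2}\,\mathbb ET^2.
$$
By (7), $\mathbb E\partial_yT=\kappa_k+\tilde O(\sqrt V)$ and $T=d(\omega)(h-\omega)+\tilde O(V+\sqrt w)$ in $L^2$. Independence then gives $\mathbb ET^2\le\kappa_kV(1+\tilde O(\sqrt V+\sqrt{w/V}))$. The only property of $Z$ used is that it is standard normal and independent of $(h,\omega)$.

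**(R4)** *A backward message with variance $w$ gives an estimate with error $w/(1+w/\mathbb Ex_k^2)$.*

This is the error of its best scalar multiple.

*Rough recovery.* We claim that backward messages with variance $\sigma^{c_0}$ exist at all layers, for some $c_0\in(0,1]$. Proceed downwards from $k=\ell-1$, assuming such a message at layer $k+1$ when $k+1<\ell$. Rules (R1) and (R2) turn an estimate of $x_k$ with error $v\le C$ into a backward message with variance $v+\delta$, where $\delta=\sigma^c$. Start from the estimate $0$ and alternate with (R4). The variance follows the iteration
$$
w\mapsto\frac{w}{1+w/\mathbb Ex_k^2}+\delta,
$$
which converges to a fixed point of size $O(\sqrt\delta)$. This proves the claim.

*Refinement.* Put $a_0=\sigma^{c_0/(2\ell)}$ and $\eta=a_0^{1/3}$. For $a\in[\varepsilon A,a_0]$, define
$$
\bar e_k=\frac a{\varepsilon A}\big(1+(\ell-k)\eta\big)e_k^*,\qquad\gamma=\frac a{\varepsilon A}\big(1+(\ell-m)\eta\big)sw_m^*.
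$$
Define $w=w(a)$ by $e_k(w)=\bar e_k$ for $k<\ell$. Then $\bar e_k\asymp a$ and $\gamma=O(a)$. Each $w_k(a)$ is proportional to $a^{k+1}$, with a coefficient of order one. The definitions and (9) give
$$
sw_m\ge\gamma,\qquad e_\ell(w)\le\bar e_\ell,\qquad\bar e_k+\gamma\mathbf 1_{k=m}\ge\bar e_{k+1}+\eta a. \tag{11}
$$
For $k\le\ell-2$ we also have
$$
\sigma^2/w_k=O\big(a^2(\varepsilon/a)^{\ell+1}\big)=O(a^{3/2}). \tag{12}
$$
This is immediate if $a\ge\varepsilon$. If $a<\varepsilon$, use $(\varepsilon/a)^{\ell+1}\le C/\tau\le Ca^{-1/2}$.

Rough recovery supplies messages with variances $w(a_0)$. Suppose that messages with variances $w(a)$ are available. They are also estimates, so (R1) gives forward messages with variance $\sigma_w^2w_{k-1}(1+O(a^{3/2}))$ for $1\le k<\ell$.

Now apply (R3), or (R4) at $k=0$. At layer $m$, if $s>0$, apply the rule to $(1-\gamma)y+\gamma Y/\sqrt s$ in place of $y$. By (11), its noise variance is at most $w_m(1-\gamma+\gamma^2)$. We obtain estimates with errors
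$$
v_k=w_k\big(1-\bar e_k-\gamma\mathbf 1_{k=m}+\tilde O(a^{3/2})\big).
$$
Apply (R1) and (R2) to these estimates and the old backward messages. By (11) and (12), the new backward variances are at most
$$
v_k+w_k\big(\bar e_{k+1}+\tilde O(a^{3/2})\big)\le w_k(1-\eta a/2),
$$
since $\tilde O(\sqrt{a_0})=o(\eta)$. We may therefore replace $a$ by $\max\{\varepsilon A,\,a(1-\eta a/(2\ell))\}$.

After finitely many steps $a=\varepsilon A$, and then $w_k=w_k^*(1+O(\eta))$. Since $t=O(\varepsilon w^*_{\ell-1})$, one more use of (R1) gives the forward message. ∎

### B. Entropy of the Hidden Layer

Let $H_0=\frac12\log(2\pi e\sigma_x^2)+\ell(\log\sigma_w-\frac12)+\sum_{k=1}^{\ell-1}j_k$.

**Proposition 3.** *For the network (1), $n^{-1}H(h_\ell\mid\mathcal W,\xi_1,\dots,\xi_\ell)\to H_0$ and*
$$
\limsup_n\frac1nH(h_\ell\mid\mathcal W)\le H_0+\frac{(\ell+1)\varepsilon}2+\tilde O(\varepsilon^{3/2}).
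$$
*In particular,*
$$
\limsup_n\frac2nI(\xi_\ell;h_\ell\mid\mathcal W)\le(\ell+1)\varepsilon+\tilde O(\varepsilon^{3/2}). \tag{13}
$$

The proof exchanges a Gaussian side channel for the neurons of the next layer. It combines an interpolation in the style of [14] with the addition of one measurement at a time, as in [15].

*Proof.* Given the weights and the noise, the map $X\mapsto h_\ell$ is injective. Its Jacobian determinant is $\prod_{k\le\ell}\det W_k\prod_{k<\ell}\prod_i\phi'(h_{k,i})$. The change of variables formula proves the first claim.

For $k<\ell$ let $y_k=x_k+\sqrt{u_k}Z_k$, with independent standard Gaussian vectors $Z_k$. Set $y_\ell=h_\ell$ and $j_\ell=0$. Since $H(y_0)\le\frac n2(\log(2\pi e\sigma_x^2)+\varepsilon)$, it suffices to show for $1\le k\le\ell$ that
$$
H(y_k\mid\mathcal W)\le H(y_{k-1}\mid\mathcal W)+n\Big(\log\sigma_w+\frac{\varepsilon-1}2+j_k+\tilde O(\varepsilon^{3/2})\Big)+o(n). \tag{14}
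$$

Write $x=x_{k-1}$, $u=u_{k-1}$ and $Y_r=\sqrt r\,x+Z_{k-1}$. Let $y^{\le i}$ consist of the first $i$ coordinates of $y_k$. Define
$$
F(i,r)=I(x;Y_r\mid\mathcal W)+H(y^{\le i}\mid Y_r,\mathcal W)=H(y^{\le i}\mid\mathcal W)+I(x;Y_r\mid y^{\le i},\mathcal W).
$$
Let $\hat x=\mathbb E[x\mid Y_r,y^{\le i},\mathcal W]$ and $v(i,r)=\mathbb E|x-\hat x|^2/n$. The function $v$ is bounded and nonincreasing in $r$. The I-MMSE identity [16] gives $\partial_rF=nv/2$.

Next we bound the increment in $i$. Let $h$ and $y$ be the coordinates of $h_k$ and $y_k$ with index $i+1$, and put $\omega=(W_k\hat x+b_k)_{i+1}$. Row $i+1$ of $W_k$ is independent of $(x,\hat x)$, so $\mathbb E(h-\omega)^2=\sigma_w^2v+\sigma^2$. For $k<\ell$, a change of variables and the Gaussian maximum entropy bound give
$$
F(i+1,r)-F(i,r)\le\tfrac12\log\big(2\pi e\,\mathbb E(\psi(y)-\omega)^2\big)-\mathbb E\log\psi'(y).
$$

The quantities $\mathbb E\rho^2$, $\mathbb Ed(h)^2$ and $\mathbb E\log\psi'(y)$ depend only on the marginal law of $h$. They therefore satisfy (7) for large $n$, uniformly in $i$ and $r$. Using $(a+\rho)^2\le(1+\varepsilon^{3/2})a^2+(1+\varepsilon^{-3/2})\rho^2$, we get
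$$
\begin{aligned}
\mathbb E(\psi(y)-\omega)^2&\le(1+\varepsilon^{3/2})(\sigma_w^2v+\sigma^2+\kappa_ku_k)+\tilde O(\varepsilon^{-3/2}u_k^2)\\
&\le(1+\varepsilon^{3/2})\,\sigma_w^2\big(v+\varepsilon u(1+\tilde O(\sqrt\varepsilon))\big).
\end{aligned}
$$
The second line uses (6), $u_k=O(\varepsilon^2)$ and $\sigma^2=O(\varepsilon u_k)$. For $k=\ell$ the same bound holds with $\psi$ replaced by the identity, because $\sigma^2=\varepsilon\sigma_w^2u$. The inequality $\log a\le\log u+a/u-1$ now gives, in both cases,
$$
F(i+1,r)-F(i,r)\le\frac{v(i,r)}{2u}+\Theta,\qquad\Theta=\tfrac12\log(2\pi e\sigma_w^2u)+\frac{\varepsilon-1}2+j_k+\tilde O(\varepsilon^{3/2}).
$$

Take $r_i=\theta+(1-i/n)/u$, with $\theta$ uniform on $[0,n^{-1/2}]$. Lowering $r$ from $r_i$ to $r_{i+1}$ decreases $F(i,\cdot)$ by at least $v(i,r_i)/(2u)$. Hence
$$
F(i+1,r_{i+1})-F(i,r_i)\le\Theta+\frac{v(i,r_{i+1})-v(i,r_i)}{2u}.
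$$
The last term compares two translates, by $1/(nu)$, of a bounded function. Its average over $\theta$ is $O(u^{-2}n^{-1/2})$. Summing over $i$ and using $0\le\partial_rF\le Cn$ at the endpoints gives
$$
F(n,0)\le F(0,1/u)+n\Theta+o(n).
$$
Here $F(n,0)=H(y_k\mid\mathcal W)$ and $F(0,1/u)=H(y_{k-1}\mid\mathcal W)-\frac n2\log(2\pi eu)$, so (14) follows.

Finally, (13) holds because $I(\xi_\ell;h_\ell\mid\mathcal W)\le I(\xi_1,\dots,\xi_\ell;h_\ell\mid\mathcal W)$. ∎

### C. Trace of the Error Covariance

Let $M_m=n^{-1}\mathbb E|x_m-\mathbb E[x_m\mid h_\ell,\mathcal W]|^2$.

**Proposition 4.** *Under (A), for fixed $\ell\ge2$ and $0\le m<\ell$,*
$$
M_m/u_m\simeq1+O(\sigma^c).
$$
*In particular, the least error in recovering the input is $\sigma_x^2\varepsilon(1+O(\sigma^c))$ per coordinate. The decoder of Proposition 2 attains it to this accuracy.*

*Proof.* The upper bound is Proposition 2 with $\beta=0$ and $\tau=1$.

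For the lower bound, reveal $Y$ and write $h(t)=W_\ell x_{\ell-1}+b_\ell+\sqrt t\,\xi_\ell$. De Bruijn's identity states that
$$
2\,\partial_tH(h(t)\mid Y,\mathcal W)=t^{-1}\,\mathbb E\big|\mathbb E[\xi_\ell\mid h(t),Y,\mathcal W]\big|^2.
$$
Let $\omega$ be the forward message of Proposition 2, and put $g=h(t)-\omega$. By Cauchy–Schwarz, the right side is at least $(\mathbb E\,\xi_\ell^\top g)^2/(t\,\mathbb E|g|^2)$. Also $\mathbb E\,\xi_\ell^\top g/n\to\sqrt t$. By (10), for $\sqrt\varepsilon\sigma^2\le t\le\sigma^2$,
$$
\liminf_n\frac2n\,\partial_tH(h(t)\mid Y,\mathcal W)\ge(1-\sigma^c)\,\partial_t\Phi(s,t).
$$
Equation (10) also gives $\Phi(s,\sqrt\varepsilon\sigma^2)=O(\sigma^c\varepsilon)$ and
$$
\Phi(s,\sigma^2)\ge\Phi(0,\sigma^2)+sw_m^*\ge(\ell+1)\varepsilon+\beta\varepsilon(1-\ell\beta).
$$
The quantity $I(\xi_\ell;h_\ell\mid Y,\mathcal W)$ is the increase of the nondecreasing function $H(h(t)\mid Y,\mathcal W)$ over $[0,\sigma^2]$. Fatou's lemma therefore yields
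$$
\liminf_n\frac2nI(\xi_\ell;h_\ell\mid Y,\mathcal W)\ge(\ell+1)\varepsilon+\beta\varepsilon(1-\ell\beta)-C\sigma^c\varepsilon. \tag{15}
$$

On the other hand, $\xi_\ell$ is independent of $(Y,\mathcal W)$. The chain rule, data processing and the Gaussian capacity bound give
$$
I(\xi_\ell;h_\ell\mid Y,\mathcal W)-I(\xi_\ell;h_\ell\mid\mathcal W)=I(\xi_\ell;Y\mid h_\ell,\mathcal W)\le I(x_m;Y\mid h_\ell,\mathcal W)\le\frac{nsM_m}2.
$$
Combine this with (13), (15) and $s=\beta\varepsilon/u_m$. We obtain $\liminf_nM_m/u_m\ge1-\ell\beta-C\sigma^c/\beta$. Take $\beta=\sigma^{c/2}$. ∎

### D. Determinant of the Error Covariance

**Proposition 5.** *Under (A), for fixed $\ell\ge2$, with $\varepsilon,\kappa_1,\nu$ as in (3) and $b\sim\mathcal N(0,\sigma_b^2)$,*
$$
\frac{\mathcal G_\ell}n\simeq\log\frac1\varepsilon+\frac12\,\mathbb E\log\frac{\kappa_1}{e\,\nu(b)}+O(\sigma^c).
$$

*Proof.* We show that $\Sigma=W_1\Lambda W_1^\top/u_1$ is close to the diagonal matrix with entries $\nu(b_{1,i})$, apart from a term of small rank.

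Put $\delta=\varepsilon^{1/4}$. We work on the event that $\|W_1\|\le3\sigma_w$ and that $W_2$ has at most $\delta n$ singular values below $\sigma_w\delta$. This event depends only on $\mathcal W$, and its probability tends to one.

For random vectors, write $v\approx v'$ if $\limsup_n\mathbb E|v-v'|^2/n=O(\sigma^c)$ for some $c>0$. Let $S(v)=\mathbb E[vv^\top\mid\mathcal W]$, and let $\|\cdot\|_1$ be the trace norm. By Cauchy–Schwarz, if $v\approx v'$ and $\mathbb E|v|^2=\tilde O(n)$, then
$$
\mathbb E\|S(v)-S(v')\|_1=O(\sigma^c)n. \tag{16}
$$

*Step 1: the optimal error is close to the decoder's error.* Let $y$ be the backward message at layer 1 from Proposition 2, with variance $w=(1+\sigma^c)u_1$. Put $\zeta=(y-x_1)/\sqrt w$, whose limit is standard normal. Let $\mathcal F$ be generated by $h_\ell$, $\mathcal W$ and the decoder's fresh noise. Orthogonality gives
$$
\mathbb E|\zeta|^2=\mathbb E\big|\mathbb E[\zeta\mid\mathcal F]\big|^2+nM_1/w.
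$$
By Proposition 4,
$$
\mathbb E[\zeta\mid\mathcal F]\approx0. \tag{17}
$$

Let $v=(\psi(y)-b_1-W_1X)/\sqrt{u_1}$ and $\Delta=v-\mathbb E[v\mid\mathcal F]$, so that $\Sigma=S(\Delta)$. By (7) and $\sigma^2=O(\varepsilon u_1)$, we have $v\approx\psi'(y)\circ\zeta$. Since $\psi'(y)$ is $\mathcal F$-measurable, (17) gives $\mathbb E[v\mid\mathcal F]\approx0$. Therefore
$$
\Delta\approx d(W_1X+b_1)\circ\zeta. \tag{18}
$$

*Step 2: $\zeta$ lies near a small subspace.* The vector $W_2x_1$ can be estimated with error $O(\varepsilon^3)$ per coordinate. If $\ell=2$, use $h_2-b_2$. Otherwise apply $\psi$ to the backward message at layer 2 and subtract $b_2$. The conditional mean does at least as well, and $w\asymp\varepsilon^2$, so
$$
\mathbb E\big|W_2(\zeta-\mathbb E[\zeta\mid\mathcal F])\big|^2=O(\varepsilon)n.
$$
Let $P$ project onto the right singular vectors of $W_2$ with singular value below $\sigma_w\delta$. Since $\varepsilon/\delta^2=\sqrt\varepsilon$, the last bound and (17) give $\zeta\approx P\zeta$.

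The ball of radius $2\sqrt n$ in the range of $P$ has a $\delta\sqrt n$-net with at most $(5/\delta)^{\delta n}$ points. Let $\pi$ clip each coordinate to $[-R,R]$. Let $\tilde\zeta$ be the image under $\pi$ of the net point nearest to $P\zeta$. Since $|\zeta|/\sqrt n\to1$ in $L^2$, we have $\tilde\zeta\approx\pi(\zeta)\approx\zeta$. Moreover,
$$
I(X;\tilde\zeta\mid\mathcal W)\le n\delta\log(5/\delta).
$$

*Step 3: decoupling the factors in (18).* Talagrand's inequality [17] states that any law $Q$ can be coupled to $\mathcal N(0,\sigma_x^2I)$ with mean square distance at most $2\sigma_x^2D_{KL}(Q\,\|\,\mathcal N(0,\sigma_x^2I))$. Apply it to the law of $X$ given $(\tilde\zeta,\mathcal W)$. We obtain $X'\sim\mathcal N(0,\sigma_x^2I)$, independent of $(\tilde\zeta,\mathcal W)$, with $X'\approx X$.

Write $d(W_1X'+b_1)=\mu+p$, where $\mu$ is its mean given $\mathcal W$. The function $d$ is $\tilde O(1)$-Lipschitz and $|\tilde\zeta_i|\le R$, so (18) gives
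$$
\Delta\approx p\circ\tilde\zeta+\mu\circ P\zeta.
$$
The second term lies in a subspace of dimension at most $\delta n$ that is determined by $\mathcal W$. Put $B=S(p)$ and $K=S(\tilde\zeta)$. Conditional independence and (16) give
$$
\Sigma=B\circ K+L+E,\qquad\operatorname{rank}L\le2\delta n,\qquad\mathbb E\|E\|_1=O(\sigma^c)n, \tag{19}
$$
with $L$ and $E$ symmetric.

*Step 4: $B\circ K$ is nearly diagonal.* For jointly Gaussian scalars $U,U'$ and Lipschitz $f$, the Gaussian covariance identity gives
$$
|\mathrm{Cov}(f(U),f(U'))|\le\mathrm{Lip}(f)^2\,|\mathrm{Cov}(U,U')|. \tag{20}
$$
Run the network and the decoder a second time, with the same $\mathcal W$ but independent input and noise. This produces $\zeta'$. The two runs form one program, so $[\zeta]$ and $[\zeta']$ are jointly Gaussian. Their covariance is $\lim_n\mathbb E|\mathbb E[\zeta\mid\mathcal W]|^2/n$, which is $O(\sigma^c)$ by (17).

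Let $K^\circ=S(\pi(\zeta))$. The master theorem and (20) give
$$
\frac1{n^2}\mathbb E\|K^\circ\|_F^2\to\big(\mathbb E\,\pi([\zeta])\pi([\zeta'])\big)^2=O(\sigma^c),
$$
$$
\frac1n\sum_i\mathbb E(K^\circ_{ii}-1)^2\to\mathbb E\big(\pi([\zeta])^2-1\big)\big(\pi([\zeta'])^2-1\big)=O(\sigma^c).
$$
By (16), both $\mathbb E\|K\|_F$ and $\mathbb E\sum_i|K_{ii}-1|$ are $O(\sigma^c)n$.

Inequality (20) also gives $|B_{ij}|\le\tilde O(1)\,|(W_1W_1^\top)_{ij}|$. An off-diagonal entry of $W_1W_1^\top$ has fourth moment $O(n^{-2})$, so $\mathbb E\sum_{i\ne j}B_{ij}^4=\tilde O(1)$. Since $|K_{ij}|\le R^2$, the off-diagonal part of $B\circ K$ has trace norm at most
$$
\sqrt n\Big(\sum_{i\ne j}B_{ij}^2K_{ij}^2\Big)^{1/2}\le\sqrt n\Big(\sum_{i\ne j}B_{ij}^4\Big)^{1/4}R\,\|K\|_F^{1/2}.
$$
Its expectation is $O(\sigma^c)n$.

Each row norm of $W_1$ tends to $\sigma_w$, and $d=1/\phi'$ on $[-R,R]$. Hence $\mathbb E|B_{ii}-\nu(b_{1,i})|=O(\sigma)$ for large $n$. It follows that (19) holds with $B\circ K$ replaced by $D=\mathrm{diag}(\nu(b_{1,i}))$.

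*Step 5: taking logarithms.* Apply Markov's inequality to $\|E\|_1$ and split $E$ by the size of its eigenvalues. For some $\alpha=\sigma^c$, with probability at least $1-\alpha$, the matrix $\Sigma-D$ is the sum of a matrix of rank at most $r=\lceil\alpha n\rceil$ and one of norm at most $\alpha$. Let $\lambda_i$ and $\nu_i$ be the eigenvalues of $\Sigma$ and $D$ in decreasing order. Weyl's inequalities give
$$
\nu_{i+r}-\alpha\le\lambda_i\le\nu_{i-r}+\alpha,\qquad r<i\le n-r. \tag{21}
$$

We have $|\log\nu(b)|\le C(1+b^2)$. The upper bound on $\nu$ follows from (A). For the lower bound, $1/\phi'$ is non-constant on some fixed bounded interval, and on that interval the density of $b+\sigma_w\sigma_xz$ is at least $e^{-C(1+b^2)}$. This is where non-affinity is used.

Thus, with probability tending to one, only $O(\sigma^c)n$ of the $\nu_i$ lie outside $[\alpha^{1/2},\alpha^{-1/2}]$, and they contribute $O(\sigma^c)n$ to $\sum_i|\log\nu_i|$. Discard these indices and $r$ more at each end of both lists. By (21), the remaining sums of logarithms differ by $O(n\sqrt\alpha+r\log(1/\alpha))=O(\sigma^c)n$.

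For the discarded eigenvalues of $\Sigma$, (5) gives
$$
|\log\lambda_i|\le C\log(1/\sigma)+2|\log s_i|,
$$
where $s_i$ is the $i$th singular value of $W_1$. The limiting singular value law and the convergence of $n^{-1}\log|\det W_1|$ together show that any $\alpha'n$ of the terms $|\log s_i|$ sum to at most $Cn\alpha'\log(e/\alpha')+o(n)$, in probability. The discarded terms therefore contribute $O(\sigma^c)n$. So, with probability $1-O(\sigma^c)$,
$$
n^{-1}\log\det\Sigma=\mathbb E\log\nu(b)+O(\sigma^c).
$$

By Proposition 1, the supremum in (2), divided by $n$, equals
$$
\log\sigma_x+\frac1n\log|\det W_1|-\frac12\log u_1-\frac1{2n}\log\det\Sigma.
$$
By (5), its $L^2$ norm is $O(\log(1/\sigma))$. All the exceptional events therefore contribute $O(\sigma^c)$ to its mean. Substituting $u_1=\varepsilon^2\sigma_x^2\sigma_w^2/\kappa_1$ completes the proof. ∎

## IV. Comparison with the MI and the EoC

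**Proposition 6.** *Under (A), for fixed $\ell\ge2$,*
$$
\frac{I_\ell}n\simeq\log\frac1\sigma+O(1),\qquad\frac{\mathcal G_\ell}{I_\ell}\simeq\frac2{\ell+1}+O\Big(\frac1{\log(1/\sigma)}\Big).
$$

*Proof.* Data processing gives $I_\ell\le I(X;h_1\mid\mathcal W)\le\frac n2\log(1+\sigma_w^2\sigma_x^2/\sigma^2)$.

For the reverse bound, the first claim of Proposition 3 gives $H(h_\ell\mid\mathcal W)\ge-Cn$. Since $\phi$ is Lipschitz, $h_\ell$ differs from the noiseless output by at most $C\sigma^2n$ in mean square. Hence $H(h_\ell\mid X,\mathcal W)\le n\log\sigma+Cn$, which proves the first claim. The second follows from Proposition 5 and $\varepsilon\asymp\sigma^{2/(\ell+1)}$. ∎

The closed form approximation in [1] counts the nonlinear part of $\phi$ as noise. For $\ell\ge2$ it therefore stays bounded per neuron as $\sigma\to0$, while the optimal bound diverges. Even so, the optimal bound captures in the limit only two thirds of the MI at depth 2, and one ninth at depth 17, the depth examined in [1].

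The initialisation singled out numerically in [1] is exactly optimal for recovery of the input, in the following sense. By Proposition 4, the coefficient of $\sigma_x^2\sigma^{2/(\ell+1)}$ in the least mean square error is
$$
\mathcal C_\ell=\Big(\frac{\kappa_1\cdots\kappa_{\ell-1}}{\sigma_x^2\sigma_w^{2\ell}}\Big)^{\frac1{\ell+1}},
$$
with the $\kappa_k$ evaluated at $\sigma=0$.

**Proposition 7.** *For $\phi=\tanh$, the limit $\mathcal C_\infty=\lim_{\ell\to\infty}\mathcal C_\ell$ exists and is at least $1$. Equality holds if and only if $(\sigma_w,\sigma_b)=(1,0)$.*

*Proof.* The variance map is continuous, increasing and bounded, so $q_k$ converges to a fixed point $q^*$. Thus $\mathcal C_\infty=\sigma_w^{-2}\,\mathbb E\phi'(\sqrt{q^*}z)^{-2}$.

If $q^*>0$, integration by parts and Cauchy–Schwarz give
$$
\sigma_w^2q^*\big(\mathbb E\phi'(\sqrt{q^*}z)\big)^2=\sigma_w^2\big(\mathbb E\,z\phi(\sqrt{q^*}z)\big)^2\le\sigma_w^2\,\mathbb E\phi(\sqrt{q^*}z)^2\le q^*.
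$$
The strict form of Jensen's inequality then gives $\mathcal C_\infty>1$.

If $q^*=0$, then $\sigma_b=0$. Also $\sigma_w\le1$, since otherwise $0$ is repelling. In this case $\mathcal C_\infty=\sigma_w^{-2}$. At $(1,0)$ we do have $q^*=0$, because $\tanh^2t<t^2$ for $t\ne0$. ∎

## V. Conclusion

We have determined how far the Gaussian lower bound of [1] can be raised by processing the hidden layer. For square Gaussian weights and activations satisfying (A), its optimal value at fixed depth $\ell\ge2$ is (4), which is a fraction $2/(\ell+1)$ of the MI. The proof also gives the least mean square error at every earlier layer, with its leading constant and a decoder that attains it.

The width tends to infinity before the noise tends to zero, and Proposition 7 takes the depth limit last. The ceiling does not cover bounds that reparametrise the input nonlinearly or fit a separate covariance to each value of $h_\ell$.
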